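# The Critical Energy for Model-Independent Consensus of Gravity-Free Euler-Lagrange Agents with a Minimum Inter-Event Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a lower bound on inter-event times can be guaranteed in model-independent consensus to a stationary leader. The followers are gravity-free Euler-Lagrange agents with $p$ coordinates. Only the bounds $k_mI\le M(q)\le k_MI$, with $k_m<k_M$, and $\|C(q,v)\|\le k_C|v|$ are known. Each torque must be held for at least $h$ seconds. For $p\ge2$ we show that the initial kinetic energy has the critical value

$$E^*=\frac{\pi^2k_m^3}{2k_C^2h^2}.$$

Given any energy bound below $E^*$, a distributed algorithm with period $h$ achieves consensus from arbitrary positions, uniformly over the agent dynamics, on every directed graph with a spanning tree rooted at the leader. Above $E^*$, no deterministic controller achieves uniform consensus, even with centralised information, continuous sensing, unlimited memory and unlimited torque. Moreover, every such controller lets some admissible follower escape to infinity, at energies above $E^*$ if $p\ge3$ and above $4E^*$ if $p=2$. For $p=1$ there is no energy limit.

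## I. Introduction

A coordination algorithm for Euler-Lagrange agents is called model-independent if it uses neither the equations of motion nor a regressor for them. With continuously updated torques, such algorithms achieve consensus globally on undirected graphs [2], [3], and semi-global results are available on directed graphs [4].

Liu, Ye, Qin and Yu [1] obtained event-triggered versions, in which the torque is piecewise constant. For gravity-free agents, their variable-gain algorithm converges globally on undirected graphs. Their constant-gain algorithm handles directed graphs, given bounds on the dynamics and on the initial state. They exclude Zeno behaviour, but their bound on the inter-event times decays to zero. They pose the problem of finding a constant bound, possibly by changing the offset in the trigger function. We study what constant can be guaranteed in advance, from the data available to the designer, by any algorithm whatsoever.

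The closest impossibility results concern other plants or a fixed controller structure. Xie and Guo [5] found the exact amount of Lipschitz uncertainty that feedback can handle in a scalar discrete-time system. For scalar sampled-data systems with growth constant $L$ and period $h$, Xue and Guo [6] proved that stabilisation is possible if $Lh<\log4$ and impossible if $Lh>7.53$. The gap was narrowed in [7]. Those results rely on an unstable drift, whereas an unforced gravity-free Euler-Lagrange agent conserves its energy. Recently, Zhao, Zhu and Guo [8] used an oscillating scalar inertia to construct a manipulator with $p\ge2$ that no scalar-gain PID controller regulates globally. They also showed that no such example exists for $p=1$. Their theorem does not restrict other controllers.

### A. Contributions of This Paper

Firstly, we prove an impossibility theorem for all deterministic controllers that hold each torque for at least $h$ seconds. An unknown Coriolis force can turn a fast agent around before the next update, so that a braking torque does no net braking. A conserved quantity shows that increasing the torque never delays this turn. The counterexamples are time-invariant Lagrangian systems whose inertia is uniformly as close to $k_mI$ as desired.

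Secondly, we give a distributed algorithm that works at every energy level below $E^*$. The threshold is therefore exact, for uniform consensus if $p\ge2$ and also for ordinary asymptotic consensus if $p\ge3$. It does not depend on $k_M$, the graph or the initial positions. We know of no earlier limit of this kind for Euler-Lagrange systems, even for a single agent.

The idea of defining the plant as the closed-loop trajectory unfolds comes from [5], [6]. Scalar inertia is used to bend trajectories in [8], and our paths of arcs and lines are of the type introduced by Dubins [9]. The algorithm uses the familiar device of a small saturated position feedback [2], [10].

### B. Structure of the Rest of the Paper

Section II gives the background and states the problem. Section III proves the impossibility theorem, with two geometric lemmas deferred to the Appendix. Section IV presents the algorithm and identifies the critical energy. Section V concludes.

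## II. Background and Problem Statement

### A. Notations and Mathematical Preliminaries

The Euclidean norm and inner product are $|x|$ and $x\cdot y$, and $\hat v=v/|v|$. Induced norms of matrices and bilinear maps are written $\|\cdot\|$. A piecewise smooth function has finitely many pieces on each bounded interval, each smooth up to its endpoints.

**Theorem 1** (Whitney extension [11, Ch. VI, Theorem 4]). *Let $Z\subset\mathbb R^p$ be compact. Suppose that $\varphi:Z\to\mathbb R$ and $g:Z\to\mathbb R^p$ satisfy, for some $K$ and all $x,y\in Z$,*

$$|\varphi(y)-\varphi(x)-g(x)\cdot(y-x)|\le K|y-x|^2,\qquad |g(y)-g(x)|\le K|y-x|.$$

*Then some $f:\mathbb R^p\to\mathbb R$ with Lipschitz gradient has $f=\varphi$ and $\nabla f=g$ on $Z$.*

### B. Graph Theory

Agent $0$ is the leader and agents $1,\dots,n$ are followers. The weight $a_{ij}\ge0$ is positive when $i$ senses $j$. We assume that the graph has a directed spanning tree rooted at the leader. Let $\mathcal L_{22}$ be the follower block of its Laplacian.

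**Lemma 1** (see [1, Lemma 5]). *There is $\Gamma=\operatorname{diag}(\gamma_i)>0$ such that $\Gamma\mathcal L_{22}+\mathcal L_{22}^\top\Gamma>0$.*

### C. Euler-Lagrange Systems

Follower $i$ has position $q_i\in\mathbb R^p$, velocity $v_i=\dot q_i$ and dynamics

$$M_i(q_i)\dot v_i+C_i(q_i,v_i)v_i=\tau_i. \tag{1}$$

The Coriolis matrix is given by the Christoffel symbols. That is, $C(q,x)y=\mathcal C[M](x,y)$, where

$$z\cdot\mathcal C[M](x,y)=\tfrac12\big(z^\top(\partial_xM)y+z^\top(\partial_yM)x-x^\top(\partial_zM)y\big) \tag{2}$$

and $\partial_x$ is the derivative at $q$ in the direction $x$.

Fix $0<k_m<k_M$ and $k_C>0$. The class $\mathcal D$ consists of all symmetric $M$, continuously differentiable with locally Lipschitz derivative, such that

$$k_mI\le M(q)\le k_MI,\qquad \|C(q,v)\|\le k_C|v|\quad\text{for all }q,v.$$

By (2), $\dot M-2C$ is skew-symmetric, so these agents have Properties P1–P4 of [1]. The kinetic energy $E=\frac12v^\top Mv$ satisfies

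$$\dot E=\tau\cdot v. \tag{3}$$

In particular, $\sqrt{2E}$ changes at rate at most $|\tau|/\sqrt{k_m}$, and solutions under a constant torque exist for all time.

For a scalar function $f$,

$$\mathcal C[fI](x,y)=\tfrac12\big((\nabla f\cdot x)y+(\nabla f\cdot y)x-(x\cdot y)\nabla f\big),\qquad \|\mathcal C[fI]\|=\tfrac12|\nabla f|. \tag{4}$$

Indeed, for fixed $x$ this map is a multiple of the identity plus a skew-symmetric matrix, and the squares of their norms add up to $|\nabla f|^2|x|^2/4$.

### D. Problem Statement

The leader rests at $q_0$, and $u_i=q_i-q_0$.

**Definition 1.** A *controller with dwell time $h$* assigns to every continuous signal $(q_i,v_i)_{i=1}^n$ on $[0,\infty)$, and to every follower $i$, a finite or infinite sequence of event times $0=t_0^i<t_1^i<\cdots$ with $t_{k+1}^i-t_k^i\ge h$. It also assigns to each event a torque, which is held until the next event. Two signals that agree on $[0,t]$ must receive the same events and torques on $[0,t]$.

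The controller may depend on $k_m,k_M,k_C,q_0$ and the graph. It need not be continuous or distributed. Solving (1) from one event to the next gives a unique closed-loop solution on $[0,\infty)$.

**Definition 2.** A controller achieves *consensus at level $E_0$* if $u_i(t)\to0$ and $v_i(t)\to0$ for all $M_1,\dots,M_n\in\mathcal D$ and all initial states with $\max_iE_i(0)\le E_0$. The consensus is *uniform* if, for each bound on the $|u_i(0)|$, the convergence is uniform over these dynamics and initial states.

We seek the attainable levels. Throughout,

$$v^*=\frac{\pi k_m}{k_Ch},\qquad E^*=\tfrac12k_m(v^*)^2.$$

## III. Main Result: Impossibility Above the Critical Energy

### A. Steered Motions

We shall first construct a motion that defeats the controller, and then find an inertia matrix that produces it. Let $p\ge2$ and fix $\bar\kappa>0$. A *steered motion* is a $C^1$, piecewise smooth curve $q(t)$ with $v=\dot q\neq0$ and

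$$\dot v=a+|v|^2w,\qquad w\perp v,\qquad |w|<\bar\kappa. \tag{5}$$

Here $a$ is piecewise constant and represents the torque. The *steering* $w$ is continuous and represents the Coriolis force.

Let $Q$ be $\mathbb R^p$ or its quotient by a lattice. The next condition allows one inertia matrix on $Q$ to serve every part of the motion.

**Definition 3.** For $p\ge3$, a steered motion is *consistent* if it visits no point of $Q$ twice. For $p=2$, it is consistent if no point is visited three times and, at each point visited twice,

- the two velocities are linearly independent;
- some symmetric bilinear map $B:\mathbb R^2\times\mathbb R^2\to\mathbb R^2$ with $\|B\|<\bar\kappa$ satisfies $B(\hat v,\hat v)=w$ at both visits.

For constant $a$, a motion is determined by its path. Given a state $(q,v)$ and a regular curve $c(\ell)$ with $c(0)=q$ and $c'(0)=\hat v$, put

$$S=|v|^2+2a\cdot(c-q),\qquad w=\frac{c''_\perp}{|c'|^2}-\frac{a_\perp}{S}, \tag{6}$$

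where $\perp$ denotes the component normal to $c'$. If $S>0$, travelling along $c$ at speed $\sqrt S$ solves the differential equation in (5).

A *plan* is such a curve on $[0,\infty)$ that is $C^1$, piecewise smooth and parametrised by arc length, ends in a ray, and has $\inf S>0$ and $\sup|w|<\bar\kappa$. Its steering may jump.

**Lemma 2** (Continuation). *Consider a consistent motion on $[0,t_k]$, a vector $a$, a plan $c$ for $a$ from the final state, and $\delta>0$. The motion can be continued, with this $a$, along a curve $\tilde c$ with $\sup(|\tilde c-c|+|\tilde c'-c'|)<\delta$. The result is consistent on $[0,\infty)$ if $Q=\mathbb R^p$, and on any prescribed bounded interval if $Q$ is a torus.*

**Lemma 3** (Realisation). *Let $k_m<m_0<k_M$ and $m_0\bar\kappa<k_C$. Consider a consistent motion, defined either on a compact interval, or on $[0,\infty)$ with $Q=\mathbb R^p$ and $|q(t)|\to\infty$. Then the motion solves (1) with $\tau=m_0a$ for some $M\in\mathcal D$ defined on $Q$. Moreover, $\sup\|M-m_0I\|$ can be made arbitrarily small.*

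*Proofs.* See the Appendix. ∎

The next lemma is the source of the constant $\pi$. Its bounds do not depend on the size of the torque.

**Lemma 4** (Half-turn). *Let $a\ne0$ be constant, let $0<\kappa<\bar\kappa$, and let the initial speed be $s_0>0$. A steering of norm $\kappa$ aligns the velocity with $a$ within time $\pi/(\kappa s_0)$ and within path length $\pi/\kappa$. The speed stays positive, and its final value is at least $s_0$.*

*Proof.* Put $F=|a|$. In a plane containing $a$ and the initial velocity, let $\theta\in[0,\pi]$ be the angle between $v$ and $a$. Steer so as to decrease $\theta$ until it vanishes. The speed $s$ and the angle obey

$$\dot s=F\cos\theta,\qquad s\dot\theta=-F\sin\theta-\kappa s^2.$$

Differentiation shows that $Fs\sin\theta+\kappa s^3/3$ is constant. Hence

$$Fs\sin\theta+\tfrac13\kappa s^3\ge\tfrac13\kappa s_0^3. \tag{7}$$

This keeps $s$ away from zero and gives $s\ge s_0$ when $\theta=0$. By (7) and the arithmetic-geometric mean inequality,

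$$-\dot\theta=\kappa s+\frac{F\sin\theta}{s}\ge\frac\kappa3\Big(s+s+\frac{s_0^3}{s^2}\Big)\ge\kappa s_0,$$

which bounds the time. The inequality $-\dot\theta\ge\kappa s$ bounds the length. ∎

### B. Main Result

Put $\nu_p=1$ for $p\ge3$ and $\nu_2=2$.

**Theorem 2.** *Let $p\ge2$. Fix a controller with dwell time $h$, an initial state of the network, and $M_2,\dots,M_n\in\mathcal D$.*

*(a) If $|v_1(0)|>v^*$, then for every $T>0$ there is $M_1\in\mathcal D$, $2\pi$-periodic in each coordinate, such that $|v_1(t)|>v^*$ for some $t\ge T$.*

*(b) If $|v_1(0)|>\nu_pv^*$, then there is $M_1\in\mathcal D$ such that $|q_1(t)|\to\infty$.*

*In both cases $\sup\|M_1-k_mI\|$ can be made arbitrarily small.*

*Proof.* We drop the index $1$. Let $\nu=1$ in case (a) and $\nu=\nu_p$ in case (b). Choose $m_0\in(k_m,k_M)$ as close to $k_m$ as required, and positive constants with

$$\kappa<\bar\kappa<k_C/m_0,\qquad h_0<h,\qquad s_*<|v(0)|,\qquad \kappa s_*h_0>\nu\pi.$$

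Then $s_*>v^*$. While constructing the motion we measure length in units of $1/\kappa$, so that $\kappa=1<\bar\kappa$ and $s_*h_0>\nu\pi$. Call $r=|v|^2-s_*^2$ the *reserve*. It is initially positive.

*Part 1: Responding to the controller.* Suppose that the state of follower 1 is prescribed while the other followers obey their dynamics. The controller then produces events $t_k$ and torques $\tau_k$ for follower 1, which depend causally on the prescribed signal.

Assume that a consistent motion has been built up to the event $t_k$, starting with $t_0=0$ and $w(0)=0$. This determines $\tau_k$. Set $a=\tau_k/m_0$, choose a plan as described below, and continue the motion by Lemma 2. Present the continued motion to the controller and let $t_{k+1}\ge t_k+h$ be its next event. Keep the motion up to $t_{k+1}$ and repeat. If there is no next event, keep the whole continuation.

By causality, the resulting motion generates exactly these events and torques. Once Lemma 3 supplies $M$, it is therefore the unique closed-loop solution.

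We shall use one observation about Lemma 2. For small $\delta$, the continued motion passes before elapsed time $h$ the parameter value that the plan reaches at elapsed time $h_0$. At equal parameter values, the positions differ by at most $\delta$ and, by (6), the reserves differ by at most $2|a|\delta$. Thus estimates on position and reserve that hold on the plan after time $h_0$ hold on the motion after time $h$, up to uniformly small errors.

*Part 2: Proof of (a).* Let $Q$ be the torus with period $2\pi$ in the original units, and build the motion on $[0,T+h]$. If $a=0$, the plan is a ray. Otherwise it is the half-turn of Lemma 4 followed by a ray in the direction of $a$.

If the reserve at the event is $r>0$, the turn ends before time $\pi/s_*<h_0$. From then on the reserve on the plan is at least $r$. For small $\delta$, the reserve on the motion is therefore at least $r/2$ from time $t_k+h$ onwards.

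By induction the reserve is positive at every event, and whenever time $h$ has elapsed since the last event. One of these situations occurs in $[T,T+h]$. Lemma 3 now proves (a).

*Part 3: Plans for (b).* Take $Q=\mathbb R^p$. To apply Lemma 3 on an infinite interval, we must also prevent the controller from confining the agent. Let $R=|q-o|$ be the distance from a point $o$ to be chosen later. We shall make the product $\Psi=rR$ increase. Set

$$c_0=\min\{1,\,s_*h_0-\pi\},\qquad K=10/c_0,\qquad R_{\min}=\max\{32K,\ 4K/(\bar\kappa-1)\}.$$

Let $r>0$ and $R\ge R_{\min}$ refer to the state $(q,v)$ at an event, and let $\tilde r,\tilde R$ be the values along a plan. We claim that for every $a$ there is a plan with $\tilde R\ge R-8$ throughout and

$$\tilde r\ge r/2,\qquad \sqrt{1+R^{-2}}\;rR\ \le\ \tilde r\tilde R\ \le\ A\tilde R^4\qquad\text{from time }h_0\text{ onwards}, \tag{8}$$

where $A$ depends only on $s_*$ and $h_0$.

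Write $F=|a|$, $\rho=(q-o)/R$ and $\Delta=c(\ell)-q$. Each plan below is a curve of length at most $8$ followed by a ray whose unit direction $d$ has $d\cdot\rho\ge0$. Consequently

$$\tilde R\ge\max\{R-8,\ \ell-16\}. \tag{9}$$

For the last inequality in (8) it thus suffices to bound $\tilde r$ by a constant multiple of $(1+\ell)^3$.

*Case 1: $F>Kr/R$.* Choose $d\perp a$ with $d\cdot\rho\ge0$. The plan consists of the half-turn, a segment of length $1$ in the direction of $a$, a quarter circle of radius $2$ turning to $d$, and a ray. The first three pieces have total length at most $2\pi+1<8$.

By Lemma 4 and (6), $a\cdot\Delta\ge0$ at the end of the half-turn. It is nondecreasing afterwards. Beyond the segment we therefore have $S\ge2F$, so $|w|\le\frac12+\frac12=1$. Hence this curve is a plan.

The half-turn ends by time $\pi/s_*$, and the speed then exceeds $s_*$. From time $h_0$ onwards, $a\cdot\Delta\ge Fc_0$ and so $\tilde r\ge r(1+20/R)$. With (9),

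$$\frac{\tilde r\tilde R}{rR}\ge\Big(1+\frac{20}R\Big)\Big(1-\frac8R\Big)\ge1+\frac1R\ge\sqrt{1+R^{-2}}.$$

After the half-turn the angle to $a$ is nondecreasing, so the speed is a concave function of time. From time $h_0$ onwards this gives $\ell\ge\frac12(h_0-\pi/s_*)\sqrt S$. Since $\tilde r<S$, (8) follows.

*Case 2: $F\le Kr/R$.* We use a curve of curvature at most $1$ whose final direction satisfies $d\perp\rho$ and $a\cdot d\ge0$. Then $a\cdot\Delta\ge-8F$, so throughout the curve

$$\tilde r\ge r(1-16K/R)\ge r/2,\qquad |w|\le1+F/S\le1+2K/R<\bar\kappa.$$

The curve is thus a plan. Its speed exceeds $s_*$, so $\ell>\nu_p\pi$ from time $h_0$ onwards. Put $b=a+r\rho/(2R)$, and note that $b\cdot d\ge0$. We arrange that

$$b\cdot\Delta\ge0,\qquad |\rho\cdot\Delta|\le1,\qquad d\cdot\Delta\ge2\qquad\text{for }\ell\ge\nu_p\pi. \tag{10}$$

If $p\ge3$, choose $d$ orthogonal to $v$ as well, and use coordinates $\Delta=\xi\hat v+\zeta d$.

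- If $b\cdot v>0$, follow a unit quarter circle to $(\xi,\zeta)=(1,1)$, then the ray.
- If $b\cdot v\le0$, follow a unit half circle to $(0,2)$, a unit quarter circle to $(-1,3)$, then the ray.

For $\ell\ge\pi$, both curves have $|\xi|\le1$, $\xi\,b\cdot v\ge0$ and $\zeta\ge2$. This gives (10).

If $p=2$, first turn along a unit circle, through an angle $\theta\le\pi$, to the direction $d$. This leaves an offset $1-\cos\theta$ from the line $q+\mathbb Rd$. Remove it with two opposite unit arcs of angle $\phi\le\pi/2$, where $2(1-\cos\phi)=1-\cos\theta$, and then follow the line. For $\ell\ge2\pi$ we have $\Delta=\zeta d$ with

$$\zeta=\ell-(\theta-\sin\theta)-2(\phi-\sin\phi)\ge2.$$

Again (10) holds.

Now put $y=\rho\cdot\Delta/R$, so $|y|\le1/R$. By (6) and (10),

$$\tilde r=r+2b\cdot\Delta-ry\ge r(1-y),\qquad \tilde R^2\ge R^2(1+y)^2+4.$$

Therefore

$$\Big(\frac{\tilde r\tilde R}{rR}\Big)^2\ge(1-y^2)^2+\frac{4(1-y)^2}{R^2}\ge1-\frac2{R^2}+\frac3{R^2}.$$

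Finally, $\tilde r\le r+2F\ell\le r(1+\ell)$, and $\ell\ge h_0\sqrt{r/2}$ from time $h_0$ onwards. Thus $\tilde r\le2\ell^2(1+\ell)/h_0^2$, which completes the proof of (8).

*Part 4: Proof of (b).* Choose $o$ so far away that initially $R\ge R_{\min}$ and $\Psi\ge2AR_{\min}^4$. Let the subscript $k$ denote values at $t_k$. Use the plans of Part 3, with $\delta$ so small at each event that $R(t)\ge R_k-9$ until the next event, and

$$\sqrt{1+\tfrac12R_k^{-2}}\;\Psi_k\le\Psi_{k+1}\le2AR_{k+1}^4. \tag{11}$$

This is possible by the observation in Part 1, since $\tilde r$ and $\tilde R$ in (8) are bounded away from zero. Inductively, (11) gives $r_{k+1}>0$ and $R_{k+1}\ge R_{\min}$, so the construction continues.

If there are finitely many events, the agent follows its last plan to infinity. Otherwise, suppose that $R_k\le\bar R$ for infinitely many $k$. The first inequality in (11) then forces $\Psi_k\to\infty$, which contradicts the second along the same subsequence. Hence $R_k\to\infty$, and so $|q(t)|\to\infty$. Lemma 3 proves (b). ∎

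**Remark 1.** Periodicity in (a) is the property that the inertia has when all joints are revolute. The inertia in (b) need not be periodic. In both cases we use the fact that $\mathcal D$, like the hypotheses of [1], places no uniform bound on the second derivatives of $M$. Randomised controllers, and adaptive controllers that are given a regressor, lie outside the theorem.

## IV. A Matching Controller on Directed Graphs

### A. Main Result

Let $y_i=\sum_{j=0}^na_{ij}(q_i-q_j)$ and $\sigma_i=y_i/\sqrt{1+|y_i|^2}$. Consider the algorithm

$$\tau_i(t)=-\varepsilon v_i(kh)-\varepsilon^3\sigma_i(kh),\qquad t\in[kh,(k+1)h). \tag{12}$$

Each follower uses only samples of its own velocity and of relative positions. We first show that below $E^*$ a weak braking torque always removes energy.

**Lemma 5.** *Let $0<E_0<E^*$, or let $p=1$ and $E_0=\infty$. There are $\delta,c_1,c_2>0$, depending only on $k_m,k_M,k_C,h,E_0$, with the following property. If $M\in\mathcal D$, $E(0)\le E_0$ and $|\tau|\le\delta|v(0)|$ on $[0,h]$, then $\Delta=q(h)-q(0)$ satisfies*

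$$v(0)\cdot\Delta\ge c_1|v(0)|^2,\qquad |\Delta|\le c_2|v(0)|.$$

*Proof.* Assume $v(0)\ne0$ and $\delta_1:=\delta h/k_m\le\frac12$. By (3), $\sqrt{E(t)/E(0)}$ lies in $[1-\delta_1,1+\delta_1]$. Hence

$$\tfrac12\sqrt{k_m/k_M}\,|v(0)|\le|v(t)|\le(1+\delta_1)\sqrt{2E(0)/k_m}.$$

The path length $\ell$ is thus bounded above and below by positive multiples of $|v(0)|$, which gives $c_2$. If $p=1$, the velocity keeps its sign and we are done.

Otherwise put $\kappa_0=k_C/k_m$, and fix $\theta_1$ with $\pi\sqrt{E_0/E^*}<\theta_1<\pi$. For small $\delta$,

$$\kappa_0\ell\le(1+\delta_1)\pi\sqrt{E_0/E^*}\le\theta_1.$$

The direction $\hat v$ turns at rate at most $|\dot v|/|v|\le\kappa_0|v|+|\tau|/(k_m|v|)$. After arc length $x$, its angle with $v(0)$ is therefore at most $\kappa_0x+\delta_2$, where $\delta_2=2\delta_1\sqrt{k_M/k_m}$. It follows that

$$\hat v(0)\cdot\Delta\ge\int_0^\ell(\cos\kappa_0x-\delta_2)\,dx\ge\ell\Big(\frac{\sin\theta_1}{\theta_1}-\delta_2\Big).$$

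The last factor is positive for small $\delta$. ∎

**Theorem 3.** *Let $0<E_0<E^*$, or let $p=1$ and $E_0=\infty$. There is $\varepsilon_0>0$, depending only on $k_m,k_M,k_C,h,E_0$ and the graph, such that (12) with $0<\varepsilon<\varepsilon_0$ achieves consensus at level $E_0$. The convergence is exponential, uniformly over $\mathcal D$ and over bounded sets of admissible initial states.*

*Proof.* The constants in $O(\cdot)$ depend only on the listed data.

*Part 1: The velocities become small.* Consider one follower, with sampled velocity $v$, and let $\beta=\max\{1,2c_2/c_1\}$. If $|v|\ge\beta\varepsilon^2$, then $|\tau|\le2\varepsilon|v|$. For small $\varepsilon$, Lemma 5 and (3) show that the energy changes during the next period by

$$\tau\cdot\Delta\le-\varepsilon c_1|v|^2+\varepsilon^3c_2|v|\le-\tfrac12\varepsilon c_1|v|^2.$$

If $|v|<\beta\varepsilon^2$, the energy stays $O(\varepsilon^4)$ during that period. Hence

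$$E_i((k+1)h)\le\max\{(1-\varepsilon c_1/k_M)E_i(kh),\ O(\varepsilon^4)\}.$$

For small $\varepsilon$ this preserves $E_i(kh)\le E_0$, so it holds for every $k$. Between samples the speed is $O(|v_i(kh)|+\varepsilon^3)$.

Thus, after a time bounded in terms of $\varepsilon$ and the initial energies, all velocities remain $O(\varepsilon^2)$. The displacement up to that time is bounded in the same terms. We continue from the next sampling instant.

*Part 2: The positions converge.* Let $u,v,y,\sigma$ be the stacked vectors and $M,C$ the block diagonal matrices. Put $L=\mathcal L_{22}\otimes I_p$, so that $y=Lu$. Then $|\sigma|\le\sqrt n$ and $|\dot\sigma|\le\|L\||v|$.

The vector $X=(v,\varepsilon^2\sigma)$ satisfies $|\dot X|=O(\varepsilon)(|X|+|X(kh)|)$ on each period. For small $\varepsilon$, Gronwall's inequality gives $|X(t)-X(kh)|=O(\varepsilon)|X(t)|$. With $z=v+\varepsilon^2\sigma$ we have $\tau=-\varepsilon z(kh)$, and so

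$$M\dot z+Cz=\tau+\varepsilon^2(M\dot\sigma+C\sigma)=-\varepsilon z+O(\varepsilon^2|X|).$$

Define

$$V_1=\tfrac12z^\top Mz,\qquad V_2=\sum_i\gamma_i\Big(\sqrt{1+|y_i|^2}-1\Big).$$

Skew-symmetry gives $\dot V_1\le-\varepsilon|z|^2+O(\varepsilon^2)|X|^2$. Also $\dot V_2=\sigma^\top(\Gamma\mathcal L_{22}\otimes I_p)(z-\varepsilon^2\sigma)$. By Lemma 1 and Young's inequality,

$$\varepsilon^2\dot V_2\le-c_3|\varepsilon^2\sigma|^2+c_4|z|^2,$$

where $c_3,c_4>0$ depend only on the graph. For small $\varepsilon$, the function $V=V_1+\varepsilon^3V_2/(2c_4)$ therefore satisfies

$$\dot V\le-\frac\varepsilon2|z|^2-\frac{\varepsilon c_3}{2c_4}|\varepsilon^2\sigma|^2+O(\varepsilon^2)|X|^2\le-c_5\varepsilon|X|^2$$

with $c_5>0$.

In particular $V$, and hence $y$, is bounded. Since $L$ is invertible, $V$ is then bounded above and below by positive multiples of both $|X|^2$ and $|u|^2+|v|^2$. The multiples depend only on the listed data, $\varepsilon$ and the bound on $y$. Exponential convergence follows, with the stated uniformity. ∎

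### B. Discussion of the Critical Energy

**Corollary 1.** *Consider controllers with dwell time $h$.*

1. *If $p\ge2$, uniform consensus at level $E_0$ is achievable for $E_0<E^*$ and is not achievable for $E_0>E^*$.*
2. *Without the requirement of uniformity, consensus is still not achievable for $E_0>E^*$ if $p\ge3$, or for $E_0>4E^*$ if $p=2$.*
3. *Consensus from all initial states is achievable if and only if $p=1$.*

*Proof.* The positive statements follow from Theorem 3. For the negative ones, let $\nu$ be $1$ or $\nu_p$ and suppose $E_0>\nu^2E^*$. Choose $|v_1(0)|>\nu v^*$ with $\frac12k_m|v_1(0)|^2<E_0$, and start the other followers at rest. Apply Theorem 2 with $M_1$ so close to $k_mI$ that $E_1(0)\le E_0$. ∎

Equivalently, for $p\ge2$ the supremum of the dwell times compatible with uniform consensus at level $E_0$ is

$$h^*=\frac{\pi k_m^{3/2}}{k_C\sqrt{2E_0}}.$$

This resembles the Nyquist condition. The Coriolis force can rotate the velocity at angular rate up to $(k_C/k_m)\sqrt{2E_0/k_m}$, and the controller must be able to act twice per revolution.

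**Remark 2.** The corollary applies to any causal, deterministic trigger function. If an algorithm guarantees inter-event times of at least $h$ in closed loop, then suppressing premature events turns it into a controller as in Definition 1 without changing its closed-loop solutions. Hence, for $p\ge2$, no modification of the offset in [1] can combine global model-independent consensus with one positive inter-event bound for all agents in $\mathcal D$ and all initial states. Bounds that depend on the particular plant and initial state are not excluded.

**Remark 3.** Assumption 3 of [1] bounds both the initial positions and the initial velocities. When a dwell time is required and $p\ge2$, the velocity bound cannot be removed. The position bound can, since the gain in (12) does not depend on it.

## V. Conclusions

For gravity-free Euler-Lagrange agents with $p\ge2$ that are known only through the standard bounds, a minimum inter-event time $h$ limits the initial kinetic energy that deterministic feedback can handle. The limit for uniform consensus is exactly $\pi^2k_m^3/(2k_C^2h^2)$, and for $p\ge3$ the same value governs asymptotic consensus. A distributed periodic algorithm reaches every smaller level, so event-triggering, memory and centralised information do not raise the limit.

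We have not decided the boundary case $E_0=E^*$, or non-uniform consensus for $p=2$ and $E^*<E_0\le4E^*$. It is also open how the threshold changes under randomisation or under a known bound on the second derivatives of the inertia.

## Appendix: Proofs for Section III

### A. Proof of Lemma 2

We modify $c$ finitely many times. Each change is arbitrarily small in the uniform $C^1$ norm and preserves $\inf S>0$ and $\sup|w|<\bar\kappa$.

*Part 1: Resetting the steering at a point.* Fix a parameter $\ell_0$ and a vector $w_*\perp c'(\ell_0)$ with $|w_*|<\bar\kappa$. Define $\phi_\eta$ on $[0,\infty)$ by

$$\phi_\eta(0)=\phi_\eta'(0)=0,\qquad \phi_\eta''(x)=\max\{1-x/\eta,\,0\}.$$

Let $\zeta$ be a fixed smooth cutoff with short support that equals $1$ near $0$. For $\ell\ge\ell_0$, add to $c$ the term

$$(\zeta\phi_\eta)(\ell-\ell_0)\,|c'(\ell_0)|^2\,\big(w_*-w(\ell_0+)\big).$$

This changes $c$ and $c'$ by $O(\eta)$ and leaves both unchanged at $\ell_0$. By (6), the new value of $w(\ell_0+)$ is $w_*$.

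On $[\ell_0,\ell_0+\eta]$, the new steering is within $O(\eta)$ of the segment joining the old $w(\ell_0+)$ to $w_*$. Elsewhere it changes by $O(\eta)$. The bound on $w$ thus persists for small $\eta$, and no jump is created away from $\ell_0$. The same operation can be performed to the left of $\ell_0$.

Apply it at each jump of the plan's steering, and at $\ell_0=0$ to match the past motion. The steering is now continuous.

*Part 2: General position.* Extend $c$ to negative parameters by the past path, parametrised by arc length. The joined curve is regular and $C^1$, and any earlier passage through $c(0)$ is transversal. So for small $\ell_1>0$, the arc $c((0,\ell_1])$ meets neither itself nor the past in $Q$.

Let $\chi(\ell)=0$ for $\ell\le\ell_1$ and $\chi(\ell)=e^{-1/(\ell-\ell_1)}$ otherwise. Put $c_y=c+\chi y$. For small $y\in\mathbb R^p$, this change is uniformly small together with its first two derivatives, so the bounds on $S$ and $w$ persist.

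Let $\ell<\ell'$ with $\ell'>\ell_1$. Then $c_y(\ell)$ and $c_y(\ell')$ coincide in $Q$ exactly when

$$y=Y_z(\ell,\ell'):=\frac{z+c(\ell)-c(\ell')}{\chi(\ell')-\chi(\ell)}$$

for some lattice vector $z$, where $z=0$ if $Q=\mathbb R^p$. Each of the countably many maps $Y_z$ is a $C^1$ function of two variables. If $p\ge3$, their images have measure zero. A small $y$ outside them completes the proof in this case.

Let $p=2$. By Sard's theorem, which holds for $C^1$ maps between spaces of equal dimension, we can choose a small common regular value $y$. At a coincidence, the partial derivatives of $Y_z$ are nonzero multiples of $c_y'(\ell)$ and $c_y'(\ell')$. All coincidences are therefore transversal.

Only a compact range of parameters matters. On a torus this holds because the time interval is bounded. In the plane it holds because the curve is eventually $C^1$-close to a ray. On this range there are finitely many coincidence pairs. A sufficiently $C^1$-small change moves them only slightly, keeps them transversal and creates no others.

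At a point visited three or more times, the latest passage has parameter greater than $\ell_1$. Push it sideways by a small smooth bump. It then misses the point and meets the other passages at distinct points. Finitely many such pushes leave only double points.

*Part 3: Compatibility at double points.* At a new double point, let $e$ and $w$ be the unit tangent and steering of the earlier passage. Let $e'$ be the unit tangent of the later passage, and put $\lambda=(e\cdot e')^2$. Define

$$B_1(x,y)=(x\cdot e)(y\cdot e)w,\qquad B_2(x,y)=(x\cdot y)w-(w\cdot x)y-(w\cdot y)x.$$

Both maps send $(e,e)$ to $w$. Both have norm $|w|$, the second by (4). Moreover,

$$e'\cdot B_1(e',e')=\lambda\,w\cdot e',\qquad e'\cdot B_2(e',e')=-w\cdot e'.$$

Hence $B=(B_1+\lambda B_2)/(1+\lambda)$ satisfies $\|B\|<\bar\kappa$, $B(e,e)=w$ and $B(e',e')\perp e'$.

Use Part 1 on both sides of the later passage to reset its steering to $B(e',e')$, within an interval containing no other coincidence parameter. The double point and its tangents are unchanged. Doing this at each new double point makes the motion consistent. ∎

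### B. Proof of Lemma 3

The trace of the motion is closed in $Q$, and its double points are locally finite. Near any of its points, the trace consists of one short arc or two transversal short arcs. Fix $\eta>0$, as small as desired, with $m_0\bar\kappa+6\eta\le k_C$ and $[m_0-2\eta,m_0+2\eta]\subset[k_m,k_M]$.

*Part 1: Local extension.* Suppose that functions $\varphi(t)$ and $g(t)$ are given on these arcs, that $g$ is Lipschitz, that $\dot\varphi=g\cdot v$, and that both vanish at a double point. We check the hypotheses of Theorem 1.

Along one arc, $v$ is Lipschitz and $|q(t)-q(t')|$ is comparable to $|t-t'|$, which gives both inequalities. For points on different arcs, transversality bounds their distances from the double point by a multiple of their mutual distance. Since $\varphi$ vanishes there to second order and $g$ to first order, both inequalities hold again.

Hence, locally, some function with Lipschitz gradient has value $\varphi(t)$ and gradient $g(t)$ at $q(t)$.

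*Part 2: Double points.* If $p\ge3$, set $P=0$ and go to Part 3. Otherwise let $x_0$ be a double point, with bilinear map $B$. Define a symmetric matrix $J(y)$, linear in $y$, by

$$x^\top J(y)z=-m_0\big(z\cdot B(y,x)+x\cdot B(y,z)\big).$$

Substitution in (2) gives $\mathcal C[J]=-m_0B$.

On the two arcs put $\varphi=\hat v^\top J(q-x_0)\hat v$, so that

$$\dot\varphi=\hat v^\top J(v)\hat v+2\hat v^\top J(q-x_0)\dot{\hat v}.$$

At $x_0$, both $\varphi$ and $\dot\varphi$ vanish, because $B(\hat v,\hat v)=w\perp\hat v$. On sufficiently short arcs, $\dot v$ can jump only at $x_0$, where $J(q-x_0)=0$. Thus $\dot\varphi$ is Lipschitz. Part 1, with $g=\dot\varphi\,v/|v|^2$, extends $\varphi$ to a function $\tilde\varphi$ near $x_0$ with $\nabla\tilde\varphi(x_0)=0$.

The matrix $P_0=J(q-x_0)-\tilde\varphi I$ therefore satisfies

$$P_0(x_0)=0,\qquad \mathcal C[P_0]=-m_0B\ \text{ at }x_0,\qquad v^\top P_0v=0\ \text{ on both arcs}.$$

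Put $P=\psi(|q-x_0|)P_0$, where $0\le\psi\le1$ is smooth and equals $1$ near $0$. By letting $\psi(x)$ vary slowly as a function of $\log x$, we make both its support and $\sup|x\psi'(x)|$ as small as we wish. Since $P_0=O(|q-x_0|)$, we can ensure that

$$\|P\|\le\eta,\qquad \|\mathcal C[P]+m_0\psi B\|\le\eta, \tag{13}$$

and that, on the part of the motion within the support,

$$|P\dot v|\le\eta|v|^2,\qquad m_0|w-B(\hat v,\hat v)|\le\eta. \tag{14}$$

Do this at every double point, with disjoint supports of radius at most $1$, and set $P=0$ elsewhere.

*Part 3: The remaining steering.* Along the motion define

$$g=2\Big(m_0w+\mathcal C[P](\hat v,\hat v)+P\dot v/|v|^2\Big). \tag{15}$$

This vector is normal to $v$, because $w\perp v$ and

$$v\cdot\big(P\dot v+\mathcal C[P](v,v)\big)=\tfrac12\tfrac{d}{dt}(v^\top Pv)=0.$$

It is locally Lipschitz, because $P$ vanishes wherever $\dot v$ jumps. It is zero at double points. By (13) and (14), with $\psi=0$ outside the supports,

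$$\|\mathcal C[P]\|\le m_0\psi\bar\kappa+\eta,\qquad \tfrac12|g|\le m_0(1-\psi)\bar\kappa+3\eta.$$

Apply Part 1 with $\varphi=0$. Each point of the trace has a neighbourhood $U$ carrying a function $f_U$ with Lipschitz gradient, such that $f_U=0$ and $\nabla f_U=g$ on the trace. After shrinking $U$,

$$\|\mathcal C[P]\|+\tfrac12|\nabla f_U|<m_0\bar\kappa+5\eta\quad\text{on }U. \tag{16}$$

On the complement of the trace, (16) holds with $f_U=0$.

Take a countable, locally finite smooth partition of unity $\{\chi_j\}$ with compact supports, subordinate to this cover. Let $f_j$ be the corresponding functions. Choose $0<\delta_j\le\eta$ with $\sum_j\delta_j\sup|\nabla\chi_j|\le\eta$, and set

$$f=\sum_j\chi_j\,\delta_j\tanh(f_j/\delta_j),\qquad M=(m_0+f)I+P.$$

Then $M$ has a locally Lipschitz derivative and $\|M-m_0I\|\le2\eta$. Also $|\nabla f|\le\sum_j\chi_j|\nabla f_j|+\eta$, so (4) and (16) give $\|\mathcal C[M]\|\le m_0\bar\kappa+6\eta\le k_C$. Thus $M\in\mathcal D$.

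On the trace, $f=0$ and $\nabla f=g\perp v$. By (4), (5) and (15),

$$M\dot v+\mathcal C[M](v,v)=m_0a+m_0|v|^2w+P\dot v+\mathcal C[P](v,v)-\tfrac12|v|^2g=m_0a.$$

This is (1) with $\tau=m_0a$. ∎
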